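# On the limits of estimating adaptability from many source domains

Claude

*Autonomous unpublished manuscript*

**Abstract**
Guarantees for domain adaptation (DA) involve a capability term $\lambda$, the error of the best hypothesis shared by all domains. When errors are measured by the squared Wasserstein distance, $\lambda$ is the value of a barycenter problem, and it has been suggested that having many source domains makes it easier to estimate. We ask whether many sources can make up for few observations per source. For $N$ sources on $[0,1]^d$, $d\ge5$, each observed $n$ times, we prove that the minimax error is of order $N^{-1/2}+n^{-2/d+o(1)}$ for all $N\le\exp(n^{1-1/d})$. For arbitrary $N$ it remains at least $n^{-2/(d-2/3)-o(1)}$, because two populations of sources can generate exactly the same data and have capability terms that far apart. Thus $O(\varepsilon^{-d/2})$ observations per source suffice for accuracy $\varepsilon$, and infinitely many sources reduce this number by a factor of at most $\varepsilon^{-1/3-o(1)}$. In comparable one-dimensional problems, by contrast, many sources square the effective sample size.

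**Keywords** Domain adaptation · Wasserstein barycenter · Minimax estimation

## 1 Introduction

A hypothesis trained on source domains is guaranteed to transfer to a target domain when the domains are close and some hypothesis performs well on all of them (Ben-David et al. 2010). The second requirement is measured by the capability term $\lambda$, which is usually assumed to be small. Redko et al. (2019) proposed to estimate it instead. They treated labeling functions as probability measures and identified $\lambda$ with the value of the Wasserstein barycenter problem of Agueh and Carlier (2011). They argued that the plug-in estimate becomes reliable as either the number $N$ of sources or the number $n$ of observations per source grows. Their bounds degrade quickly with the dimension, so the practical value of the multi-source setting depends on how far $N$ can replace $n$.

For two measures in dimension $d\ge5$, the plug-in estimate of $W_2^2$ has error $O(n^{-2/d})$ (Chizat et al. 2020). This is optimal up to logarithms (Niles-Weed and Rigollet 2022; Manole and Niles-Weed 2024). Rates for barycenter problems are also known under regularity, finite-support or smoothness assumptions (Carlier et al. 2024; Portales et al. 2025; Li et al. 2026).

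The trade-off between $N$ and $n$ is understood in one dimension, and there it is favorable. Many sources allow one to average estimates with small bias and very large variance. The effective sample size then becomes $n\min(n,\log N)$, both for populations of Bernoulli parameters (Tian et al. 2017; Vinayak et al. 2019) and for barycenters on the line (Bourarach et al. 2026; see also Peng et al. 2026). The usual multivariate lower bounds match moments cell by cell and leave room for the same gain. One could therefore hope that enough sources reduce the required $n$ from $\varepsilon^{-d/2}$ to $\varepsilon^{-d/4}$.

We show that this gain does not occur. For $d\ge5$, our results are:

1. The minimax error for $\lambda$ is of order $N^{-1/2}+n^{-2/d+o(1)}$ whenever $N\le\exp(n^{1-1/d})$. The plug-in estimate attains it (Theorem 2).
2. For every $N$, the error is at least $n^{-2/(d-2/3)-o(1)}$. Accuracy $\varepsilon$ thus requires $n\ge\varepsilon^{-d/2+1/3+o(1)}$, even with infinitely many sources (Theorem 3).

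We do not determine the exact exponent for $N>\exp(n^{1-1/d})$.

The proof has two main parts. The first hides a bit in a minimum cut problem so that nearly linearly many inputs reveal nothing about it. Concealing a chain of layers behind decoys, and doing so recursively, is inspired by the query lower bounds for matchings of Behnezhad et al. (2023, 2024). Here we need exact equality of distributions. Repeated amplification up to nearly linear degree follows the pattern of Bun and Thaler (2017).

The second part is specific to barycenters. The natural reduction turns a gap $\delta$ between mean squared distances of size $U$ into a gap of order only $\delta^2/U$ in $\lambda$. The whole cut problem must therefore be realized between two measures that are already almost equal. We achieve this by placing subproblems in series, so that little mass has to cross long distances.

Section 2 fixes the model. Sections 3 and 4 contain the two parts of the construction. Section 5 proves the theorems, and Sect. 6 concludes.

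## 2 Preliminary knowledge

### 2.1 Domain adaptation

Let $\Omega=[0,1]^d$. As in Redko et al. (2019), hypotheses and labeling functions are elements of $\mathcal P(\Omega)$, the set of probability measures on $\Omega$. The labeling functions of the domains are drawn from a law $\mathbb P$, which we call the population.

**Definition 1** The capability term of $\mathbb P$ is
$$\lambda(\mathbb P)=\min_{h\in\mathcal P(\Omega)}\ \mathbb E_{f\sim\mathbb P}\,W_2^2(h,f).$$

The sources $f_1,\dots,f_N$ are independent with law $\mathbb P$, and we observe $n$ independent draws from each. The sample from one source has law $\mathbb P^{(n)}=\mathbb E_{f\sim\mathbb P}f^{\otimes n}$. The minimax error is
$$\mathcal R(N,n)=\inf_{\hat\lambda}\ \sup_{\mathbb P}\ \mathbb E\,|\hat\lambda-\lambda(\mathbb P)|.$$
We write TV for total variation distance. Le Cam's two-point inequality gives, for any two populations,
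$$\mathcal R(N,n)\ge\tfrac12\,|\lambda(\mathbb P_0)-\lambda(\mathbb P_1)|\,\Big(1-N\,\mathrm{TV}(\mathbb P_0^{(n)},\mathbb P_1^{(n)})\Big).\tag{1}$$

### 2.2 Optimal transport and Wasserstein distance

For finite measures $\mu,\nu$ of equal mass, $W_2^2(\mu,\nu)$ is the least integral of $|y-z|^2$ over their couplings. We use two known facts, with constants depending only on $d$.

**Fact 1** (Carlier et al. 2024, Proposition 1.1 and Remark 1.2) For every $\mathbb P$ there is a measurable family $(\varphi_f)$ of $C$-Lipschitz functions on a ball containing $\Omega$ such that $\mathbb E\varphi_f\equiv0$ and $\lambda(\mathbb P)=\mathbb E\int\varphi_f^c\,df$. Here $\varphi^c(y)=\min_z\{|y-z|^2-\varphi(z)\}$.

**Fact 2** (Chizat et al. 2020) If $d\ge5$ and $\hat f$ is the empirical measure of $n$ draws from $f$, then
$$\mathbb E\sup_h|W_2^2(h,\hat f)-W_2^2(h,f)|\le Cn^{-2/d}.$$
This is their bound on the empirical process indexed by convex Lipschitz functions, combined with Kantorovich duality.

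## 3 Hiding a bit in a minimum cut

### 3.1 Circuits

We first work with energies on binary variables. Section 4 converts them into cut functions.

**Definition 2** A *circuit* with inputs $x\in\{0,1\}^K$ and finitely many *spins* $s_u\in\{0,1\}$ is a function
$$E(x,s)=\sum_u p_us_u-\sum_{I\ne\emptyset}\Big(a_I+\sum_ia_{I,i}x_i\Big)\prod_{u\in I}s_u,\qquad a_I,\,a_{I,i}\ge0,$$
in which the *load* $\sum_Ia_{I,i}$ of each input is at most $1$. Some spins are designated as outputs. The circuit *maps $x$ to $y$ with gain $g$* if the outputs equal $y$ in every minimizer of $E(x,\cdot)$, even after adding any linear function of the outputs with coefficients in $[-g,g]$.

Circuits compose. Suppose that $E_1$, with outputs $s_O$, maps $x$ to $y$ with gain $g_1$, and that $E_2$ maps $y$ to $z$ with gain $g_2$. Then $E_1(x,s)+g_1E_2(s_O,s')$ maps $x$ to $z$ with gain $g_1g_2$. Indeed, for fixed $s'$ the second term is affine in $s_O$ with coefficients in $[-g_1,0]$. Hence $s_O=y$ in every minimizer, and the property of $E_2$ applies.

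### 3.2 Amplification

The next lemma gains an exponential factor in secrecy at a polynomial cost in size and gain.

**Lemma 1** *For every integer $\rho\ge1$ there are $\alpha,c>0$ and an integer $2\le A\le C\rho^5$, with $C$ absolute, such that the following holds for all large $m$. There are a circuit with $Am$ inputs and $m$ outputs, and a random encoding of $y\in\{0,1\}^m$ as $x\in\{0,1\}^{Am}$, such that:*

1. *for every $y$, with probability at least $1-e^{-cm}$ the circuit maps $x$ to $y$ with gain $1/A$;*
2. *the probability that any $q\le\alpha m$ given coordinates of $x$ take given values is a polynomial in $y$ of degree at most $8q/2^\rho$.*

*Proof* Put $L=2^\rho$ and $\Gamma=\{0,1\}\times\mathbb Z_{4\rho+2}$. We call the elements of $\Gamma$ *sheets*. The map $\pi(a,\tau)=(a,\tau-1)$ arranges them in two cycles. Set
$$\tau^*=2\rho+1,\quad R=|\Gamma|,\quad B=32R^2,\quad\Delta=R(B+1),\quad\kappa=1/(24R).$$

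**Step 1: a graph.** There are three kinds of nodes: $m$ *sites*, $m$ *probes* and $m$ *decoders*. Each site sends two edges, called *links*, to sites. Each probe sends $\Delta+1$ edges to sites, and each decoder sends three; these edges are called *slots*. For each kind of node and each edge index, the endpoints are given by an independent uniform permutation of $[m]$. For small enough $\alpha$, two properties hold with probability tending to one:

- (G1) every set $U$ of at most $m/2$ sites is joined to the other sites by at least $|U|/4$ links;
- (G2) every set of $v\le2\alpha m$ nodes spans at most $(1+1/L)v$ edges.

By Friedman (2008), the 4-regular graph formed by two uniform permutations has second eigenvalue at most $2\sqrt3+o(1)<7/2$ with probability tending to one. This gives (G1). The probability that (G2) fails is at most
$$\sum_{1\le v\le2\alpha m}\binom{3m}{v}2^{(\Delta+1)v}\Big(\frac vm\Big)^{(1+1/L)v}\le\sum_{1\le v\le2\alpha m}\Big(3e\,2^{\Delta+1}(v/m)^{1/L}\Big)^v.$$
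For small $\alpha$ this tends to zero by dominated convergence. Fix a graph with both properties.

**Step 2: the encoding.** All nodes make independent choices.

- Site $u$ draws a uniform bijection $\sigma_u:\Gamma\to[R]$.
- Decoder $v$ draws bits $\beta_1,\beta_2,\beta_3$, uniformly subject to $\beta_1+\beta_2+\beta_3=y_v \pmod 2$.
- A probe draws a uniform sheet $Z_0$, and then independent numbers $\xi_c$ for $c\ne Z_0$. For $c=\pi Z_0$ it uses the *active* law $1+B\cdot\mathrm{Bernoulli}(1/B)$. For the other $c$ it uses the *decoy* law $\frac{B+3}2\mathrm{Bernoulli}\big(\frac4{B+3}\big)$. It then draws $Z_1,\dots,Z_\Delta$ independently, each equal to $c\ne Z_0$ with probability $\xi_c/\Delta$, and to $Z_0$ otherwise.

The active and decoy laws both have mean $2$ and second moment $B+3$.

The encoding consists of the following elements of $[R]$, called *pointers*.

| Location | Pointers |
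|---|---|
| site $u$ | $\sigma_u(0,0)$ and $\sigma_u(1,0)$ |
| link $(u,u')$ | $\sigma_{u'}\sigma_u^{-1}(\ell)$ for all $\ell\in[R]$ |
| probe slot $j\in\{0,\dots,\Delta\}$ ending at $u$ | $\sigma_u(Z_j)$ |
| decoder slot $i$ ending at $u$ | $\sigma_u(\beta_i,\tau^*)$ and $\sigma_u(1-\beta_i,\tau^*)$ |

Each pointer is written as $R$ indicator bits. This gives $O(R^4)m$ inputs, which we pad with zeros.

**Step 3: the circuit.** Site $u$ has spins $s_{u,\ell}$ for $\ell\in[R]$, and we write $s_u(c)=s_{u,\sigma_u(c)}$. Each pointer selects one spin of its site. For a probe, let $t_0,\dots,t_\Delta$ be the selected spins. For slot $i$ of decoder $v$, let $t_i^1,t_i^0$ be the two selected spins in the order of the table, and put
$$Y_v=\sum_{a_1+a_2+a_3\text{ odd}}t_1^{a_1}t_2^{a_2}t_3^{a_3}.$$
With output spins $o_v$, consider the energy
$$(4\Delta+16)\sum_{\text{links}}\sum_c|s_u(c)-s_{u'}(c)|+\sum_u\big(s_u(0,0)+1-s_u(1,0)\big)+\sum_{\text{probes}}t_0(1-t_1\cdots t_\Delta)+\kappa\sum_vo_v\big(\tfrac12-Y_v\big).$$

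Since $|s-t|=s+t-2st$, this is a constant plus positive multiples of single spins, minus positive multiples of products of spins. A pointer with indicator bits $(x_\ell)$ selects $t=\sum_\ell x_\ell s_{u,\ell}$. We rewrite the positive and negative terms, respectively, by
$$t=\sum_\ell s_{u,\ell}-\sum_{\ell\ne\ell'}x_{\ell'}s_{u,\ell},\qquad -t_1\cdots t_r=\min_{z\in\{0,1\}}z\Big(r-1-\sum_jt_j\Big),$$
with a new spin $z$ for each product. The result has the form of Definition 2, with loads $O(R^4)$. We show that its gain is $\kappa/4$. Dividing by the largest load then gives gain $\Omega(R^{-5})$.

For each $c$, a probe has $Z_0=c$ and some $Z_j=\pi c$ with probability at least $(1-1/e)/R$. It has a nonzero decoy with probability at most $1/(8R)$. By Chernoff's bound, outside an event of probability $e^{-cm}$, at least $m/(2R)$ probes are of the first kind for each sheet, and at most $m/(4R)$ are of the second kind.

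Take a minimizer under a perturbation of size at most $\kappa/4$. Each perturbed decoder term varies by at most $5\kappa$. Flipping one site spin therefore changes the terms other than links by less than $\Delta+3$. If $s_u(c)$ depended on $u$, then by (G1) replacing it with its majority value would lower the energy. Hence $s_u(c)=s(c)$ for all $u$.

The assignment $s(a,\tau)=a$ pays at most $m/(4R)$ in the second and third sums. Any other assignment is wrong at $(0,0)$ or $(1,0)$, or has $s(c)=1$ and $s(\pi c)=0$ for some $c$. It then pays at least $m/(2R)$. Since $5\kappa m<m/(4R)$, the minimizer has $s(a,\tau)=a$. Consequently $Y_v=y_v$ and $o_v=y_v$. This proves the first assertion.

**Step 4: a symmetry of small trees.** Take a subtree with fewer than $L$ nodes, all of them sites or probes. Prescribe the pointers on its edges, at some of its sites, and on some decoder slots ending at its sites. Fix the bits $\beta$ of these decoder slots. We claim that the probability of the prescription is unchanged when all these bits are flipped.

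The pointers on the links of the tree form independent uniform permutations. After conditioning on them, sites joined by links act as one site with one uniform bijection. We may thus assume that there are no links. Root the tree at a site.

To each edge, with probe variable $Z$, associate a *message* $F:\Gamma\to[0,1]$.

- If its lower end is a site $u$, then $F(c)$ is the probability that $\sigma_u(c)$ is the prescribed pointer and all prescriptions at or below $u$ hold.
- If its lower end is a probe, then $F(c)$ is the probability that $Z=c$ and all prescriptions below that probe hold.

Let $\Pi=\{(c,\pi c):c\in\Gamma\}$. For $\Pi'\subset\Pi$, the *model* $\Pi'$ uses the active law for $\xi_c$ only when $(Z_0,c)\in\Pi'$. Let $\Gamma_j$ be the set of sheets whose second coordinate is within distance $j$ of $0$ or $\tau^*$. Let $\Pi_j$ consist of the pairs of $\Pi$ having an end in $\Gamma_{j-1}$, with $\Pi_0=\emptyset$.

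We prove the following by induction up the tree: *if an edge has fewer than $2^{j+1}$ sites below it, where $0\le j\le\rho$, then its message is the same in all models between $\Pi_j$ and $\Pi$.* Such a message is constant outside $\Gamma_j$. Indeed, permutations of $\Gamma\setminus\Gamma_j$ preserve both the model $\Pi_j$ and the prescriptions.

At a site, the outgoing message is a function of the incoming ones that does not involve the model. At a probe, all children but at most one have fewer than $2^j$ sites, so their messages are constant outside $\Gamma_{j-1}$. When $j=0$ there is no such child. Given $Z_0=c$ and $\xi$, each slot other than slot $0$ contributes the factor
$$F(c)+\frac1\Delta\sum_{c'\ne c}\xi_{c'}\big(F(c')-F(c)\big).$$
Here $F$ is the child's message, or an indicator function for the slot leading to the parent. Suppose that $(c,\pi c)\notin\Pi_j$. Then only the exceptional child and the parent slot can involve $\xi_{\pi c}$, so the product has degree at most two in this variable. The active and decoy laws therefore give the same expectation. This completes the induction.

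The probability of the prescription may thus be computed in the model $\Pi_\rho$. Let $\vartheta$ exchange $(0,\tau)$ and $(1,\tau)$ for $\rho+1\le\tau\le3\rho+1$, and fix the other sheets. The substitution $(\sigma_u,Z)\mapsto(\sigma_u\vartheta,\vartheta Z)$ preserves this model. Its only effect on the pointers is that of flipping every $\beta$. The claim follows.

**Step 5: the degree.** The $q$ coordinates belong to at most $q$ edges and sites. With the endpoints of those edges, these form a subgraph $H$ with at most $2q$ nodes. It suffices to treat an event $\mathcal E$ that prescribes all pointers on these edges and sites. Let $\mathbb E_*$ denote expectation when all bits $\beta$ are independent and uniform. Then
$$\Pr(\mathcal E\mid y)=\sum_T(-1)^{\sum_{v\in T}y_v}\ \mathbb E_*\Big[\mathbf 1_{\mathcal E}\prod_{\text{slots of }T}(-1)^\beta\Big],$$
where $T$ ranges over sets of decoders.

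Consider a set $T$ with nonzero coefficient. All its slots lie in $H$. The coefficient factorizes over the components of $H$ with the decoders removed. By Step 4, no tree component with fewer than $L$ nodes receives exactly one slot of $T$. Hence at most $3|T|/2+2q/L$ tree components receive slots of $T$.

Form the subgraph consisting of $T$, its slots and all components that they meet. Its number of edges minus its number of nodes is at least
$$2|T|-3|T|/2-2q/L.$$
By (G2) this difference is at most $2q/L$. Thus $|T|\le8q/L$. □

### 3.3 A perfectly hidden bit

For a circuit with a single output $o$, define its *margin*
$$D(x)=\min_{s:\,o=0}E(x,s)-\min_{s:\,o=1}E(x,s).$$
Changing one input changes $D$ by at most $1$.

**Lemma 2** *Let $0<\gamma<1$, let $K$ be large enough, and put $k=\lceil K^{1-\gamma}\rceil$. There are a circuit with $K$ inputs and one output, and laws $Q_0,Q_1$ on $\{0,1\}^K$, such that:*

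1. *$Q_0$ and $Q_1$ have the same marginal on every set of at most $k$ coordinates;*
2. *$(2\beta-1)D(x)\ge k$ for every $x$ in the support of $Q_\beta$.*

*Proof* Choose $\rho$ so large that $\ell=2^\rho/8$ satisfies $\ell/A\ge(\ell A)^{1-\gamma/2}$. For a large integer $t$, put $m=\lceil\ell^t/\alpha\rceil$. Start from $y=(\beta,\dots,\beta)\in\{0,1\}^m$. The circuit $o\,(m/2-\sum_iy_i)$ maps $y$ to $\beta$ with gain $m/4$.

Apply Lemma 1 $t$ times and compose. We obtain $K_t=A^tm$ inputs, which are mapped to $\beta$ with gain $g=m/(4A^t)$ except with probability $te^{-cm}$. Each application divides degrees by $\ell$. Hence any set of fewer than $\ell^t$ inputs has a law independent of $\beta$.

It remains to remove the exceptional event. We use the duality between polynomials and indistinguishable laws (Bogdanov et al. 2016), together with interpolation on a Hamming ball as in Razborov and Sherstov (2010).

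Put $k'=\lfloor g/2\rfloor$, which is less than $\ell^t$ for large $t$, and let $X_\beta=\{x:(2\beta-1)D(x)\ge k'\}$. Suppose that no laws on $X_0$ and $X_1$ share all marginals of size $k'$. By separation of convex hulls, some polynomial $P$ of degree at most $k'$ is positive on $X_1$ and negative on $X_0$. Normalize it so that $\max|P|=1$ on $\{0,1\}^{K_t}$.

Expand $P$ about any point $x$. There are at most $(K_t+1)^{k'}$ coefficients. Each is a signed sum of at most $2^{k'}$ values of $P$ on the Hamming ball of radius $k'$ about $x$. The average of $|P|$ on this ball is therefore at least $(2K_t+2)^{-2k'}$.

Let $\bar P(x)$ be the average of $P$ on the ball. If $x$ is mapped to $\beta$ with gain $g$, then the whole ball lies in $X_\beta$, so
$$(2\beta-1)\bar P(x)\ge(2K_t+2)^{-2k'}=e^{-o(m)}.$$
This dominates $te^{-cm}$. Thus $\bar P$ has positive mean when $\beta=1$ and negative mean when $\beta=0$. That is impossible, since $\bar P$ has degree at most $k'<\ell^t$.

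The required laws therefore exist with parameters $K_t$ and $k'=\Omega(K_t^{1-\gamma/2})$. The ratios $K_{t+1}/K_t$ are bounded, so adding unused inputs covers every large $K$. □

## 4 From minimum cuts to labeling functions

Fix $d\ge3$, $0<\gamma<1/2$ and a large integer $b$. Apply Lemma 2 with $K=b^{d-1}$, and put $\theta=k/K$, so that $K^{-\gamma}\le\theta\le1/4$. For an integer $J\ge1$ and $0\le j\le J$, set
$$S=b^{dJ},\qquad r_j=\tfrac13(3b)^{j-J},\qquad V_j=b^jV_0,$$
where $V_0>0$ is chosen below. In this section constants may depend on $d$, $\gamma$ and $b$, but not on $J$.

### 4.1 Blocks in series

A *network* is a finite graph whose edges $e=(u,v)$ have weights $w_e>0$ and offsets $a_e\ge0$. The energy of a real *potential* $\phi$ on its vertices is
$$\sum_ew_e\,|\phi_v-\phi_u-a_e|.$$
Offsets are zero unless stated otherwise.

We first turn the circuit of Lemma 2 into a cut function, by the standard reduction (Kolmogorov and Zabih 2004; Freedman and Drineas 2005). For binary variables,
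$$-\prod_{u\in I}s_u=-1+\min_{z\in\{0,1\}}\Big[1-z+\sum_{u\in I}z(1-s_u)\Big],\qquad 2z(1-s)=|z-s|+z-s,$$
while $s=|s-0|$ and $-s=|s-1|-1$. Treating the inputs as variables too, we obtain a weighted graph with two further vertices $\mathbf 0$ and $\mathbf 1$. Its cut function, minimized over the new variables $z$, equals $E(x,s)$ plus a constant.

We now define *blocks*. A block is a random network with a lower and an upper terminal, and it carries a bit $\beta$. A block of height $0$, called a *leaf*, is one edge of weight $1$ and offset $\beta V_0$ from the lower terminal to the upper one. A block of height $j\ge1$ draws $x\sim Q_\beta$ and consists of:

- the graph above, with weights multiplied by $k^{j-1}$;
- four edges of weight $k^j$, joining $o$ to $\mathbf 0$, $o$ to $\mathbf 1$, the lower terminal to $\mathbf 0$, and the upper terminal to $o$;
- an edge $(\mathbf 0,\mathbf 1)$ of offset $V_j$, whose weight is the sum of the other weights at $\mathbf 1$;
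- for each input $i$, a *stack* of $b$ blocks of height $j-1$, connected in series from $\mathbf 0$ up to that input and all carrying the bit $x_i$.

The $b^d$ sub-blocks are independent given $x$. A block of height $J$ has $S$ leaves, and only their offsets are random.

**Lemma 3** *Consider any realization of a block of height $j$ carrying $\beta$. Its least energy, when the terminals have potentials $0$ and $z$, is*
$$\mathrm{const}+k^j|z-\beta V_j|,$$
*where the constant does not depend on $z$. For $z\in[0,V_j]$, some minimizer takes all its values in $[0,V_j]$ and oscillates by at most $V_i$ on every sub-block of height $i$.*

*Proof* The case $j=0$ is immediate. Let $j\ge1$ and normalize $\phi_{\mathbf 0}=0$. By induction, stack $i$ has least energy $\mathrm{const}+k^{j-1}|\phi_i-x_iV_j|$. This value is attained by dividing $\phi_i$ equally among its $b$ blocks.

The weight of $(\mathbf 0,\mathbf 1)$ allows us to take $\phi_{\mathbf 1}=V_j$. Stack $i$ then acts as an edge of weight $k^{j-1}$ from input $i$ to $\mathbf 0$ or $\mathbf 1$, according to $x_i$.

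Leave out the two terminal edges for the moment. The remaining energy is, up to a constant, the integral over $t$ of the weight of the cut $\{\phi>t\}$.

- Let $0<t<V_j$. Loads are at most $1$, so nothing is gained by cutting a stack edge. By Lemma 2, putting $o$ on the wrong side costs at least $k^j$ more than the minimum cut.
- A level $t$ outside $[0,V_j]$ that separates $\phi_o$ from this interval costs at least $k^j$, through the edges at $o$.

The energy is therefore at least $\mathrm{const}+k^j|\phi_o-\beta V_j|$. Equality holds for $V_j$ times the indicator of a minimum cut, and this potential has $\phi_o=\beta V_j$. Restoring the terminal edges gives the stated formula, and the same potential remains optimal for every $z$.

Each block of a stack then has terminal difference $0$ or $V_{j-1}$. The last assertion follows by induction. □

Take a block of height $J$. Joining its terminals by an edge of weight $k^J$ raises its least energy by exactly $\beta k^JV_J=\beta SV_0\theta^J$. Hence, for the network either with or without this edge,
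$$|\mathbb E_1E^*(\chi)-\mathbb E_0E^*(\chi)|\ge\tfrac12SV_0\theta^J.\tag{2}$$
Here $\chi\in\{0,1\}^S$ lists the bits of the leaves, $E^*(\chi)$ is the least energy, and $\mathbb E_\beta$ refers to top bit $\beta$. We fix a network satisfying (2). In either case the terminal difference $\beta V_J$ is optimal, so Lemma 3 provides a global minimizer.

We also record which leaves can reveal the top bit. Given a set of leaves, call them *exposed*. Call a higher block exposed if more than $k$ of its stacks have an exposed member. By induction and Lemma 2:

(E) If a block is not exposed, then the joint law of the bits on its exposed leaves does not depend on the bit that it carries.

Indeed, the stacks with no exposed member contribute a law that does not depend on $x$. The other stacks involve at most $k$ coordinates of $x$.

### 4.2 Realization by nearly equal measures

**Lemma 4** *There are $f_T\in\mathcal P(\Omega)$ and $f_\chi\in\mathcal P(\Omega)$ with the following properties.*

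1. *We have $f_\chi=\bar f+p\sum_{\text{leaves }l}\delta_{y_l(\chi_l)}$, where the measure $\bar f$ and the number $p\le\theta^{2J}/S$ do not depend on $\chi$.*
2. *For every realization $\chi$, we have $W_2^2(f_\chi,f_T)\le Cr_0^2\theta^{2J}$.*
3. *We have $|\mathbb E_1W_2^2(f_\chi,f_T)-\mathbb E_0W_2^2(f_\chi,f_T)|\ge cr_0^2\theta^{3J}$.*

*Proof* **Step 1: drawing the network.** Draw a block in a cube, with its terminals at the centers of two opposite faces. A leaf is the segment between these points.

For a higher block, reserve $b^d$ disjoint closed interior subcubes of relative side $1/(3b)$ for the sub-blocks. Draw its own edges as polygonal arcs. Use further arcs to join each vertex that is a terminal of a sub-block to the corresponding face center. Since $d\ge3$, the arcs can be chosen disjoint except at common ends. They can also be chosen to meet the subcubes and the outer boundary only at these face centers.

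Use the same drawing at every positive height, so that a block of height $j$ occupies a cube of side $r_j$. Place the top cube in the middle of $\Omega$. If the edge joining its terminals is present, draw it outside that cube and assign it height $J$.

On each edge fix a point interior to a straight piece. For an edge of height $j$, delete the open segment of half-length $\sqrt{V_j}$ centered there, and call it a *gap*. What remains is one connected *wire* for each vertex.

Only finitely many compact drawings are repeated at different scales. Hence there is $c_0>0$, independent of $J$ and $V_0$, with two properties.

- The ball of radius $c_0r_j$ about the center of a gap of height $j$ meets the drawing only in the straight piece carrying that gap.
- Suppose that two points lie on different wires and that their smallest common cube has height $j$; take $j=J$ if there is none. Then they are at distance at least $c_0r_j$, unless they lie on one straight piece, on opposite sides of a gap of height $j$.

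Choose $V_0=(c_0r_0/10)^2$, so that $\sqrt{V_j}\le c_0r_j/10$ for all $j$. Extend the minimizer $\phi$ of Lemma 3 by making it constant on each wire. Two points as above are at distance at least $2\sqrt{V_j}$, and their potentials differ by at most $V_j$. Therefore
$$|\phi(z)-\phi(z')|\le\tfrac14|z-z'|^2\quad\text{for all points }z,z'\text{ on wires}.\tag{3}$$

**Step 2: the measures.** Let $e=(u,v)$ have height $j$, and let $z_e^u,z_e^v$ be the ends of its gap. Place a point $y_e$ in the gap, at distance $a_e/(4\sqrt{V_j})$ from the center towards $z_e^v$. The squared distances $c_e^u=|y_e-z_e^u|^2$ and $c_e^v=|y_e-z_e^v|^2$ satisfy
$$c_e^u-c_e^v=a_e,\qquad c_e^u+c_e^v\le3V_j.$$
Put $G(\chi)=\sum_ew_e(c_e^u+c_e^v)$. Each term depends on at most one leaf, so $\mathbb E_0G=\mathbb E_1G$ by (E).

For a vertex $v$, let $A_v=\sum_{e\ni v}w_e$. Cover its wire by a unit-speed curve whose length $\ell_v$ is at most twice that of the wire. Every vertex meets edges of at most two consecutive heights. With $\Lambda=\sum_vA_v\ell_v$, summing over heights gives
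$$G\le C\sum_jb^{d(J-j)}k^jV_j=CSV_0\sum_j\theta^j\le C'Sr_0^2,\tag{4}$$
$$\Lambda\le C\sum_jb^{d(J-j)}k^jr_j=CSr_0\sum_j(3\theta)^j\le C'Sr_0.\tag{5}$$

Let $M=C_1S\theta^{-2J}$, where $C_1\ge2$ is a large constant. Let the measure $\omega$ spread mass $MA_v\ell_v/\Lambda$ uniformly along the curve of each vertex $v$. Define
$$\mu_\chi=\omega+\sum_e2w_e\delta_{y_e},\qquad\nu=\omega+\sum_ew_e(\delta_{z_e^u}+\delta_{z_e^v}).$$
These measures have the same mass $Z$, which does not depend on $\chi$ and satisfies $M\le Z\le CM$. We claim that
$$\sqrt{G-E^*}\le W_2(\mu_\chi,\nu)\le\sqrt{G-E^*}+\Lambda/\sqrt M.\tag{6}$$

**Step 3: the lower bound in (6).** Let $\psi(y)=\min_z\{|y-z|^2+\phi(z)\}$, where $z$ ranges over the wires. By (3), $\psi=\phi$ on the wires.

At $y_e$, the minimum is attained at an end of the gap. On the straight piece through $y_e$ this is clear. Any other point $z$ satisfies $|y_e-z|\ge7|y_e-z_e^u|$, and hence $|z-z_e^u|\le\frac87|y_e-z|$. So (3) gives
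$$|y_e-z|^2+\phi(z)\ge\tfrac12|y_e-z|^2+\phi_u\ge c_e^u+\phi_u.$$
Every coupling therefore costs at least
$$\int\psi\,d\mu_\chi-\int\phi\,d\nu=\sum_ew_e\Big(2\min(c_e^u+\phi_u,\ c_e^v+\phi_v)-\phi_u-\phi_v\Big)=G-E^*.$$

**Step 4: the upper bound in (6).** By linear programming duality, there is a circulation $(i_e)$ with $|i_e|\le w_e$ and $\sum_ei_ea_e=E^*$. Send mass $w_e+i_e$ from $y_e$ to $z_e^v$ and mass $w_e-i_e$ to $z_e^u$, leaving $\omega$ in place. This costs $G-E^*$. Because $(i_e)$ is a circulation, the wire of $v$ now carries atoms of total mass $A_v$, as it does under $\nu$.

Lift the two measures on this wire to $[0,\ell_v]$. Each is the sum of atoms of total mass $A_v$ and a uniform part of density $MA_v/\Lambda$. Their distribution functions differ by at most $A_v$. The monotone coupling thus moves no point farther than $\Lambda/M$, and the integral of its displacement is at most $A_v\ell_v$. Its quadratic cost is at most $A_v\ell_v\Lambda/M$.

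Summing over $v$ gives $\Lambda^2/M$. The triangle inequality completes the proof of (6).

**Step 5: normalization.** By (4)–(6), for large enough $C_1$,
$$0\le W_2^2(\mu_\chi,\nu)-(G-E^*)\le\tfrac14SV_0\theta^J.$$
By (2), the two means of $W_2^2(\mu_\chi,\nu)$ therefore differ by at least $SV_0\theta^J/4$. By (4), each value is at most $CSr_0^2$. Set $f_\chi=\mu_\chi/Z$, $f_T=\nu/Z$ and $p=2/Z$. □

The stacks are needed for (5). They let the potentials $V_j$ grow almost in proportion to the distances $r_j$. Long wires can then have small weights and still carry the gap in (2). As a result, the ratio between the bounds in items 2 and 3 is only $O(\theta^{-J})=O(S^\gamma)$.

## 5 Analysis of $\lambda$

### 5.1 Two nearly indistinguishable populations

**Theorem 1** *Let $d\ge3$ and $\eta>0$. For all large $m$ there are finitely supported populations $\mathbb P_0,\mathbb P_1$ such that*
$$\mathrm{TV}(\mathbb P_0^{(m)},\mathbb P_1^{(m)})\le\exp(-2m^{1-1/d}),\qquad|\lambda(\mathbb P_0)-\lambda(\mathbb P_1)|\ge m^{-2/d-\eta}.$$

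*Proof* Let $U$ and $\delta$ be the bounds in items 2 and 3 of Lemma 4, and put $t=\delta/(2U)$. Under $\mathbb P_\beta$, a source is $f_T$ with probability $1-t$. Otherwise it is $f_\chi$, with $\chi$ drawn from a block carrying $\beta$.

For every $h$, the triangle and Cauchy–Schwarz inequalities give
$$(1-t)W_2^2(h,f_T)+tW_2^2(h,f_\chi)\ge t(1-t)W_2^2(f_\chi,f_T).$$
Taking $h=f_T$ for the upper bound, we obtain
$$t(1-t)\,\mathbb E_\beta W_2^2(f_\chi,f_T)\le\lambda(\mathbb P_\beta)\le t\,\mathbb E_\beta W_2^2(f_\chi,f_T).$$
Hence, if $b$ is large enough,
$$|\lambda(\mathbb P_0)-\lambda(\mathbb P_1)|\ge t\delta-t^2U=\frac{\delta^2}{4U}\ge cr_0^2\theta^{4J}\ge c'S^{-2/d-5\gamma}.\tag{7}$$

Now take $S$ draws from $f_\chi$. Each draw selects a given leaf with probability $p$, and otherwise comes from $\bar f$. These selections are independent of $\chi$. Declare the selected leaves exposed. By (E), $\mathrm{TV}(\mathbb P_0^{(S)},\mathbb P_1^{(S)})$ is at most the probability that the top block is exposed.

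If it is exposed, there is a complete $k$-ary tree of blocks whose $k^J$ leaves are all selected. There are at most $b^{2dk^J}$ such trees. The leaves of a given tree are all selected with probability at most $(Sp)^{k^J}$. For large $J$,
$$\mathrm{TV}(\mathbb P_0^{(S)},\mathbb P_1^{(S)})\le(b^{2d}\theta^{2J})^{k^J}\le e^{-k^J}\le\exp\big(-S^{(1-1/d)(1-\gamma)}\big).$$

Choose the least $J$ with $S\ge m^{1/(1-2\gamma)}$. Discarding observations cannot increase total variation, so the first bound follows. The second follows from (7) when $\gamma$ is small enough. □

### 5.2 The minimax rate

**Theorem 2** *Let $d\ge5$ and $\eta>0$. There are $c,C>0$ such that, for all large $n$ and all $1\le N\le\exp(n^{1-1/d})$,*
$$c\,\big(N^{-1/2}+n^{-2/d-\eta}\big)\le\mathcal R(N,n)\le C\,\big(N^{-1/2}+n^{-2/d}\big).$$
*The plug-in estimate satisfies the upper bound for all $N$ and $n$.*

*Proof* Theorem 1 with $m=n$, together with (1), gives the lower bound in $n$. For the lower bound in $N$, let a source be one of two Dirac masses at distance $1$, with probabilities $a$ and $1-a$. Then $\lambda=a(1-a)$. The two-point method at $a=1/4$ and $a=1/4+cN^{-1/2}$ gives an error of order $N^{-1/2}$.

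For the upper bound, let $\mathbb P_N=\frac1N\sum_i\delta_{f_i}$ and $\hat\lambda=\lambda\big(\frac1N\sum_i\delta_{\hat f_i}\big)$. Fact 2 gives $\mathbb E|\hat\lambda-\lambda(\mathbb P_N)|\le Cn^{-2/d}$.

Evaluating at a barycenter of $\mathbb P$ gives $\mathbb E\lambda(\mathbb P_N)\le\lambda(\mathbb P)$. In the other direction, take the functions of Fact 1, shifted so that $\varphi_f(0)=0$. Weak duality gives
$$\lambda(\mathbb P_N)\ge\frac1N\sum_i\int\varphi_{f_i}^c\,df_i-\sup_z\Big|\frac1N\sum_i\varphi_{f_i}(z)\Big|.$$
The first term has mean $\lambda(\mathbb P)$. The second is the supremum of an average of independent centered $C$-Lipschitz functions on a $d$-dimensional ball. By Dudley's entropy bound, its mean is $O(N^{-1/2})$.

Finally, changing one source changes $\lambda(\mathbb P_N)$ by at most $d/N$, so its variance is at most $d^2/N$. Altogether,
$$\mathbb E|\lambda(\mathbb P_N)-\lambda(\mathbb P)|\le CN^{-1/2},\tag{8}$$
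which completes the proof. □

Sources are thus useful until $N$ is about $n^{4/d}$. Raising their number from there to $\exp(n^{1-1/d})$ does not improve the exponent, whatever estimator is used.

### 5.3 Unlimited sources

To remove the restriction on $N$, we make the two sample laws exactly equal. Sampling without replacement is known to be a signed mixture of independent samples (Kerns and Székely 2006). We bound the mass of such a mixture by extrapolating in a parameter, in the spirit of Aaronson and Shi (2004).

**Theorem 3** *Let $d\ge3$ and $\eta>0$. For all large $n$ there are populations with $\mathbb P_0^{(n)}=\mathbb P_1^{(n)}$ and*
$$|\lambda(\mathbb P_0)-\lambda(\mathbb P_1)|\ge n^{-2/(d-2/3)-\eta}.$$
*In particular, $\mathcal R(N,n)\ge\frac12n^{-2/(d-2/3)-\eta}$ for every $N$.*

*Proof* Let $m=\lceil(3n)^{3d/(3d-2)}\rceil$. For large $n$ we have $n\le m/4$ and $3n^{3/2}m^{-1/2}\le m^{1-1/d}$. Put $B=\exp(m^{1-1/d})$. Let $\mathbb Q_0,\mathbb Q_1$ be the populations of Theorem 1, applied with $\eta/2$. Their laws for $m$ observations are at total variation distance at most $B^{-2}$.

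For $z\in\Omega^m$ and $a>0$, let $\mathbb D_{z,a}$ be the law of $\sum_iw_i\delta_{z_i}$, where $w$ is Dirichlet with all parameters equal to $a$. In $n$ draws from this random measure, a given sequence of indices with multiplicities $n_1,\dots,n_m$ has probability
$$\prod_i(a)_{n_i}\Big/(ma)_n,$$
where $(a)_j=a(a+1)\cdots(a+j-1)$. At $a=-1$ this rational function equals the probability of the same sequence under sampling without replacement.

Let $r$ belong to the span of these functions. It is finite at $0$ and at $\infty$. Its only possible poles are simple and lie at $-\zeta_j^2$, where $\zeta_j=\sqrt{j/m}\le1/2$ and $1\le j<n$. Hence
$$r(-\zeta^2)\prod_j\frac{\zeta-\zeta_j}{\zeta+\zeta_j}$$
is bounded and analytic on $\operatorname{Re}\zeta\ge0$. The product has modulus one on the imaginary axis. The maximum principle at $\zeta=1$ gives
$$|r(-1)|\le\prod_j\frac{1+\zeta_j}{1-\zeta_j}\ \sup_{a>0}|r(a)|\le e^{3n^{3/2}m^{-1/2}}\sup_{a>0}|r(a)|\le B\sup_{a>0}|r(a)|.$$

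The span is finite-dimensional, so some finite subset of $(0,\infty)$ captures this supremum within a factor of $2$ for all $r$. By the Hahn–Banach theorem, there is a signed measure $\omega$ on that subset, of norm at most $2B$, with $r(-1)=\int r\,d\omega$ for all $r$ in the span.

Define a signed measure on $\mathcal P(\Omega)$ by
$$\Xi=\iint\mathbb D_{z,a}\ d\omega(a)\,d\big(\mathbb Q_1^{(m)}-\mathbb Q_0^{(m)}\big)(z).$$
Sampling without replacement from $m$ observations of a source yields $n$ observations of that source. Therefore $\Xi^{(n)}=\mathbb Q_1^{(n)}-\mathbb Q_0^{(n)}$. Moreover, $\Xi$ has total mass zero and norm at most $4/B$. Its positive and negative parts thus have a common mass $\tau\le2/B$. The populations
$$\mathbb P_0=\frac{\mathbb Q_0+\Xi_+}{1+\tau},\qquad\mathbb P_1=\frac{\mathbb Q_1+\Xi_-}{1+\tau}$$
satisfy $\mathbb P_0^{(n)}=\mathbb P_1^{(n)}$.

Since $0\le W_2^2\le d$, we have $|\lambda(\mathbb P_\beta)-\lambda(\mathbb Q_\beta)|\le d\tau$. The gap is therefore at least $m^{-2/d-\eta/2}-4d/B$, which exceeds the stated bound for large $n$. The last assertion follows from (1). □

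For $d\ge5$ the exponent $2/(d-2/3)$ is less than $1/2$. No number of sources therefore restores the parametric rate in $n$.

The lower bounds persist under the absolute continuity assumed by Redko et al. (2019). To see this, pass every source through one Markov kernel with smooth positive densities and arbitrarily small mean squared displacement. This cannot increase the total variation between sample laws, and it changes $\lambda$ arbitrarily little.

By (8), when $N\ge n^2$ the lower bounds in $n$ also apply to estimating $\lambda(\mathbb P_N)$. This is the equal-weight capability term of the sources actually drawn.

## 6 Conclusions and future perspectives

We have determined the minimax exponent for estimating the Wasserstein capability term from up to $\exp(n^{1-1/d})$ sources. We have also shown that, with any number of sources, each one must supply $\varepsilon^{-d/2+1/3+o(1)}$ observations to reach accuracy $\varepsilon$. Additional sources average out the variation between domains, but they leave the curse of dimensionality within each domain almost intact.

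The exact exponent for unlimited sources remains open. For $d\ge5$ it lies between $2/d$ and $2/(d-2/3)$. The loss comes from repeating a bit along each stack, and we do not know whether this is necessary. Our examples are also irregular at many scales. It would be interesting to know whether many sources square the effective sample size when the barycenter has a regular density, as it does under a fixed entropic penalty.

## References

Aaronson, S., & Shi, Y. (2004). Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, 51(4), 595–605.

Agueh, M., & Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 43(2), 904–924.

Behnezhad, S., Roghani, M., & Rubinstein, A. (2023). Local computation algorithms for maximum matching: New lower bounds. In: FOCS.

Behnezhad, S., Roghani, M., & Rubinstein, A. (2024). Approximating maximum matching requires almost quadratic time. In: STOC. arXiv:2406.08595.

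Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., & Vaughan, J. (2010). A theory of learning from different domains. *Machine Learning*, 79, 151–175.

Bogdanov, A., Ishai, Y., Viola, E., & Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In: CRYPTO.

Bourarach, N., Heck, G., & Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. arXiv:2612.35086.

Bun, M., & Thaler, J. (2017). A nearly optimal lower bound on the approximate degree of AC⁰. In: FOCS.

Carlier, G., Delalande, A., & Mérigot, Q. (2024). Quantitative stability of barycenters in the Wasserstein space. *Probability Theory and Related Fields*, 188. arXiv:2209.10217.

Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., & Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. In: NeurIPS. arXiv:2006.08172.

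Freedman, D., & Drineas, P. (2005). Energy minimization via graph cuts: Settling what is possible. In: CVPR.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195(910).

Kerns, G. J., & Székely, G. J. (2006). De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability*, 19, 589–608.

Kolmogorov, V., & Zabih, R. (2004). What energy functions can be minimized via graph cuts? *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 26(2), 147–159.

Li, P., Zhu, C., & Chen, X. (2026). Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300.

Manole, T., & Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34. arXiv:2106.13181.

Niles-Weed, J., & Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28(4). arXiv:1909.07513.

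Peng, J., Stijven, F., Wang, L., & Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Portales, L., Pauwels, E., & Cazelles, E. (2025). Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274.

Razborov, A. A., & Sherstov, A. A. (2010). The sign-rank of AC⁰. *SIAM Journal on Computing*, 39(5), 1833–1855.

Redko, I., Habrard, A., & Sebban, M. (2019). On the analysis of adaptability in multi-source domain adaptation. *Machine Learning*, 108, 1635–1652.

Tian, K., Kong, W., & Valiant, G. (2017). Learning populations of parameters. In: NIPS.

Vinayak, R. K., Kong, W., Valiant, G., & Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. In: ICML.
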